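# Influence Is Cheaper than Causation, Except on Rehearsal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal learning rests on the thesis that decisions need only an *influence* relation, which is less demanding than causation. We prove a computational form of this thesis and determine exactly where it holds. Suppose an agent can efficiently learn to simulate every alteration of a causal world. Can it also find a structural causal model, true or false, that makes the same predictions? Under the decisional Diffie–Hellman assumption, we answer this for every pair of a true diagram and a model diagram. A model on the true diagram can always be found if and only if that diagram is a *rehearsal graph*. If the diagram is not contained in a rehearsal graph, no acyclic causal model can be found in general, while a structural rehearsal model always can. Planning with the true diagram can reduce the probability of avoiding an undesired future from nearly one to nearly zero. Finally, on growing diagrams, one-way functions are both sufficient and necessary for a gap, even when causal models may have feedback.

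## 1 Introduction

A forecast of a bad outcome is useful mainly when something can be done about it. Qin, Wang, and Zhou [1] formalized this as the problem of avoiding undesired future (AUF): an agent alters some variables so that the outcome falls in a desired set. Their approach follows a thesis of Zhou [2]. Correlation is too weak to support such decisions, causation asks for too much, and the right object is an intermediate relation called influence. Accordingly, they replace structural causal models (SCMs) [3] by structural rehearsal models (SRMs), defined on a special class of graphs.

In what sense does causation ask for too much? It is well known that experiments do not identify the true SCM [4]. But an agent does not need the true one, since any SCM that predicts alterations correctly will do. If the world is causal and the agent can simulate all its alterations, exhaustive search finds such an SCM without further data. Any additional price of a usable causal model must therefore be computational.

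An example shows how this price arises. Let $g$ generate a group of prime order $q$, and let the agent know $h=g^w$ but not $w$. The world has an actionable variable $Z$, a hidden uniform $r\in\mathbb Z_q$, and two outcomes
$$Y_1:=r+wZ,\qquad Y_2:=g^r .$$
Its diagram is $Z\to Y_1\leftrightarrow Y_2$. To rehearse $Z=c$, the agent draws $Y_1$ uniformly and puts $Y_2=g^{Y_1}h^{-c}$. This gives exactly the right distribution. In any SCM on the true diagram, however, changing $Z$ with the noise held fixed leaves $Y_2$ unchanged. If the SCM is accurate, the resulting change in $Y_1$ reveals $w$. Rehearsal is thus easy, while fitting the true diagram requires a discrete logarithm.

The example is Schnorr's protocol [5], and the rehearsal is its zero-knowledge simulator [6]. The difficulty disappears if we add the false edge $Z\to Y_2$, which is precisely the edge that the definition of a rehearsal graph demands. We show that every part of that definition is forced in the same way. The results are as follows.

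1. **Complete classification.** Every causal diagram has a *rehearsal closure*. It determines exactly which graphs support SCMs, and which support SRMs, at no more than polynomial cost beyond learning influence (Thm. 7).
2. **Characterization of rehearsal graphs.** An SCM on the true diagram is as cheap as influence exactly when the diagram is a rehearsal graph (Cor. 8).
3. **Cost in decisions.** On every other acyclic mixed graph, an efficiently fitted SCM can prefer an alteration that almost surely fails to one that almost surely succeeds (Thm. 9).
4. **Necessity of cryptography.** One-way functions yield a gap even against SCMs with feedback. Without them there is no gap (Thm. 10).

All proofs are in the appendices.

## 2 Models of Influence and Causation

Let $\mathbf V$ be a set of variables with finite domains, whose elements have efficiently recognizable binary encodings. An *alteration* $\xi$ fixes the values of some variables, possibly none. We write $Rh(Z=c)$ for the alteration setting $Z$ to $c$. All mechanisms are Boolean circuits. Noise variables are independent, and each is uniform on a range of integers.

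**Definition 1** (Causal diagram). A *diagram* on $\mathbf V$ has bi-directional edges and directional edges, the latter forming no cycle. A pair of vertices may carry one edge of each kind. If no pair does, the diagram is a *mixed graph*. A *district* is a connected component of the bi-directional edges.

**Definition 2** (Rehearsal graph [1]). A diagram is a *rehearsal graph* if its districts can be ordered as $C_1,\dots,C_m$ so that:

1. Every $C_i$ is a bi-directional clique.
2. All members of $C_i$ have the same parents, denoted $\mathbf{PA}_{C_i}$.
3. These parents lie in $C_1\cup\dots\cup C_{i-1}$.

**Definition 3** (Models).

1. An *influence model* is a circuit $R(\xi;u)$ that maps an alteration $\xi$ and noise $u$ to an assignment of $\mathbf V$ agreeing with $\xi$.
2. An *SCM on a diagram $H$* computes each unaltered variable from its parents in $H$ and a set of noise variables. Two variables may share noise only if they are joined by $\leftrightarrow$.
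3. An *SRM on a rehearsal graph $H$* computes the unaltered members of each clique $C$ by a circuit $F_C(\mathbf{PA}_C,\xi_C,N_C)$. Here $\xi_C$ is the restriction of $\xi$ to $C$, and the noise sets $N_C$ are disjoint.

SCMs and SRMs are special influence models. An influence model provides exactly what rehearsal uses, namely samples under candidate alterations. Our SRM is the stationary model of [1], with general circuits in place of equations with additive Gaussian noise. The argument $\xi_C$ expresses its rule that a partly altered clique may receive new equations.

Write $\mathbb P_M^\xi$ for the distribution that a model $M$ produces under $\xi$. A model $\hat M$ is *$\varepsilon$-accurate* for $M$ if
$$\big|\mathbb P_{\hat M}^\xi(\mathcal S)-\mathbb P_M^\xi(\mathcal S)\big|\le\varepsilon$$
for every alteration $\xi$ and every desired set $\mathcal S$ of assignments to $\mathbf V$. Accuracy requires neither correct edges nor correct counterfactuals.

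## 3 The Learning Problem

A *family* is a randomized polynomial-time algorithm that maps $1^n$ to an SCM $M$, the world, and a public *context* $x$. The context specifies the variables and their domains and may contain other information. The family is *on $G$* if every world is an SCM on the fixed diagram $G$. A learner sees $1^n$ and $x$, and may adaptively request fresh samples from $\mathbb P_M^\xi$ for any $\xi$.

**Definition 4** (Learnability). A family is *learnable by a class of models* if, for every constant $k$, some polynomial-time learner outputs an $n^{-k}$-accurate member of the class with probability at least $1-n^{-k}$, for all large $n$. The probability includes the draw of the world.

Some families cannot be learned at all. To isolate the cost of the representation, we consider those whose influence can be learned.

**Definition 5** (Adequacy). A class of models is *adequate for $G$* if every family on $G$ that is learnable by influence models is also learnable by that class.

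Our lower bounds use efficiently generated groups $\mathbb G=\langle g\rangle$ of prime order $q\ge2^n$, with efficient operations and unique, recognizable encodings. The *decisional Diffie–Hellman* (DDH) assumption says that efficient algorithms have negligible advantage in distinguishing $(g^a,g^b,g^{ab})$ from a uniform triple. It implies that discrete logarithms are hard to compute.

## 4 The Price of Causation

We first classify the adequate graphs. We then turn to decisions, and finally to the assumption needed for a gap.

### 4.1 The Rehearsal Closure

**Definition 6** (Rehearsal closure). Two vertices of $G$ lie in the same *block* if each can be reached from the other using bi-directional edges and forward directional edges. The *closure* $G^\star$ makes every block a bi-directional clique. It has $u\to v$ whenever $u$ is outside the block of $v$ and is a parent in $G$ of some member of that block. We call $G$ *layered* if no directional edge has both ends in one block.

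The closure is a rehearsal graph, and $G^\star=G$ exactly when $G$ is one. If $G$ is layered, its blocks are its districts and $G\subseteq G^\star$. Conversely, every subgraph of a rehearsal graph is layered.

A rehearsal graph $H$ *covers* $G^\star$ if each block lies in a clique of $H$, and each edge $u\to v$ of $G^\star$ appears in $H$ as $u\to v$ or $u\leftrightarrow v$.

**Theorem 7.** *Assume DDH, and let $G$ be any diagram.*

1. *SRMs on a rehearsal graph $H$ are adequate for $G$ if and only if $H$ covers $G^\star$.*
2. *SCMs on a diagram $H$ are adequate for $G$ if and only if $G$ is layered and $G^\star\subseteq H$.*
3. *SCMs on a diagram of the learner's choice are adequate for $G$ if and only if $G$ is layered.*

*The three "if" statements need no assumption.*

Taking $H=G$ gives the following.

**Corollary 8.** *Under DDH, SCMs on $G$ are adequate for $G$ if and only if $G$ is a rehearsal graph.*

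Part 1 says that an SRM on $G^\star$ is always available, and that $G^\star$ is the most restrictive rehearsal graph with this guarantee. Part 3 explains why a clique may need new equations after an alteration. Without that freedom an SRM is an SCM, and no SCM suffices on a diagram that is not layered. The front-door and instrumental-variable diagrams are both of this kind.

Sufficiency follows by sampling one clique at a time, as in the factorization of Tian and Pearl [7]. Necessity is harder because the learner may use edges that the world lacks. In the introductory example, a model with $Y_1\to Y_2$ can hide $Z$ inside $Y_1$ and recover it from shared noise. We exclude such detours by giving intermediate variables a single bit and encrypting the last one.

A separate argument handles a directional edge inside a district. There, a model that simulates both observing and setting a variable can be made to sample the *difference* of the two distributions. We construct worlds in which both distributions are easy to sample and their difference is not.

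### 4.2 Consequences for Avoiding Undesired Future

The errors used to prove Thm. 7 may take a secret key to detect. For models on the true mixed graph, the same boundary appears with desired sets that anyone can check.

**Theorem 9.** *Assume discrete logarithms are hard. Let $G$ be a mixed graph that is not a rehearsal graph. There is a family on $G$ such that:*

1. *An exact influence model is computable from the context in polynomial time.*
2. *If a polynomial-time learner outputs an SCM $\hat M$ on $G$, then, except with negligible probability, there are a desired set $\mathcal S$ and alterations $\xi_1,\xi_2$ of size at most one with*
$$\mathbb P_M^{\xi_1}(\mathcal S)\ge1-\frac{n^3+1}{q},\qquad \mathbb P_M^{\xi_2}(\mathcal S)\le\frac2n,\qquad \mathbb P_{\hat M}^{\xi_2}(\mathcal S)>\mathbb P_{\hat M}^{\xi_1}(\mathcal S).$$

*The set $\mathcal S$ depends only on the context and $\hat M$, and has a polynomial-size membership circuit.*

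An agent that plans with $\hat M$ therefore chooses the wrong alteration. When $G$ is layered, an SCM on $G^\star$ makes the right choice, although all its additional edges are false.

### 4.3 One-Way Functions and Feedback

One might try to close the gap by allowing causal cycles. An *SCM with feedback* lets each equation read all other variables and all noise. We require a unique solution for every alteration and noise value, and a circuit computing that solution. Acyclic SCMs are a special case. In the next theorem the number of variables may grow with $n$.

**Theorem 10.**

1. *If one-way functions secure against polynomial-size circuits exist, then some family of acyclic worlds with binary variables is learnable by influence models but not by SCMs with feedback.*
2. *If infinitely-often one-way functions do not exist, then every family learnable by influence models is learnable by acyclic SCMs. For a family on $G$, these are SCMs on $G$.*

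Up to the usual difference between these notions of one-wayness, influence can be cheaper than causation exactly when one-way functions exist. In particular, the lower bounds above cannot be made unconditional without proving that such functions exist.

### 4.4 Discussion

In every lower bound, the influence model is computed from the context. The learner thus fails even when it has the true diagram and the source code of an accurate simulator. The proof of Thm. 7 exposes the failure with alterations of size at most one.

The hard worlds are cryptographic constructions. They rule out a general efficient method, and do not show that causal modeling is hard in a particular class such as linear Gaussian worlds. The positive direction rehearses alterations of all parents of a clique. When only some variables can be rehearsed, the classification remains open.

## 5 Related Work

Recent work on AUF has reduced the structural knowledge that a decision maker needs. Tao et al. [8] measure influence by the achievable gain in success probability and distinguish it from causal strength. Other methods use a variable order [9] or conditional mean embeddings [10]. These works give alternatives to fitting a causal model. Our results show when an alternative is computationally necessary.

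Richens and Everitt [11] recover a causal Bayesian network from an agent that is robust to interventions. Nayebi [12] recovers interventional kernels and observes that they leave counterfactuals undetermined. The causal hierarchy theorem [4] and the description gaps of Emadi [13] likewise concern information missing from a lower layer. Here the learner may choose any counterfactuals, and still cannot produce a model. Xia et al. [14] show that neural SCMs on the true diagram can represent all interventional distributions. Cor. 8 identifies when an SCM on that diagram can also be found efficiently. Rahman and Kocaoglu [15] group districts for modular training from observational data, using a different rule from our closure. Layered diagrams have the shape of chain graphs [16].

Hardness is known for learning Bayesian networks [17], membership in correlation polytopes [18], and causal satisfiability [19]. Bhattacharyya et al. [20] use statistical zero knowledge to show that evaluating interventional marginals is hard. The closest precedents for our question are the gap between proper and improper learning [21] and the gap between online and unrestricted sampling [22]. To our knowledge, the cost of passing from an interventional simulator to an SCM has not previously been classified by diagram.

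The cryptographic tools are borrowed. They are simulation and rewinding [5, 6], ElGamal encryption [23], and the hidden-key argument of Cramer and Shoup [24]. The fixed-point step in Appendix C is related to the reversibility principle for uniquely solvable causal models [25].

## 6 Conclusion

We have given a precise sense in which influence is less demanding than causation. An efficient agent may be able to rehearse every alteration and yet be unable to construct any causal model that agrees with its rehearsals. Such an agent can always construct an SRM on the rehearsal closure, and under DDH no more restrictive rehearsal graph has this guarantee. Rehearsal graphs and their alteration rule, introduced to describe mutual influence, are thus forced by computation even in acyclic causal worlds.

## References

[1] T. Qin, T.-Z. Wang, and Z.-H. Zhou. Rehearsal learning for avoiding undesired future. *NeurIPS*, 2023.

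[2] Z.-H. Zhou. Rehearsal: Learning from prediction to decision. *Frontiers of Computer Science*, 2022.

[3] J. Pearl. *Causality*. Cambridge University Press, 2nd edition, 2009.

[4] E. Bareinboim, J. Correa, D. Ibeling, and T. Icard. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference*, ACM, 2022.

[5] C. P. Schnorr. Efficient signature generation by smart cards. *Journal of Cryptology*, 1991.

[6] S. Goldwasser, S. Micali, and C. Rackoff. The knowledge complexity of interactive proof systems. *SIAM Journal on Computing*, 1989.

[7] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

[8] L. Tao, T.-Z. Wang, Y. Jiang, and Z.-H. Zhou. On measuring influence in avoiding undesired future. *ICLR*, 2026.

[9] Y.-X. Tao, T.-Z. Wang, and Z.-H. Zhou. Order-based rehearsal learning. arXiv:2605.04955, 2026.

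[10] W.-B. Du, T.-Z. Wang, H.-J. Ye, and Z.-H. Zhou. Non-parametric rehearsal learning via conditional mean embeddings. arXiv:2605.08999, 2026.

[11] J. Richens and T. Everitt. Robust agents learn causal world models. *ICLR*, 2024.

[12] A. Nayebi. What capable agents must know: Selection theorems for robust decision-making under uncertainty. arXiv:2603.02491, 2026.

[13] S. M. Emadi. The causal description gap: Information-theoretic separations across Pearl's hierarchy. arXiv:2605.02177, 2026.

[14] K. Xia, K.-Z. Lee, Y. Bengio, and E. Bareinboim. The causal-neural connection: Expressiveness, learnability, and inference. *NeurIPS*, 2021.

[15] M. M. Rahman and M. Kocaoglu. Modular learning of deep causal generative models for high-dimensional causal inference. *ICML*, 2024.

[16] S. Lauritzen and T. Richardson. Chain graph models and their causal interpretations. *Journal of the Royal Statistical Society B*, 2002.

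[17] D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data*, Springer, 1996.

[18] I. Pitowsky. Correlation polytopes: Their geometry and complexity. *Mathematical Programming*, 1991.

[19] M. Bläser, J. Dörfler, M. Liśkiewicz, and B. van der Zander. Probabilistic and causal satisfiability: Constraining the model. arXiv:2504.19944, 2025.

[20] A. Bhattacharyya, S. Gayen, S. Kandasamy, V. Raval, and N. V. Vinodchandran. Efficient inference of interventional distributions. arXiv:2107.11712, 2021.

[21] L. Pitt and L. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 1988.

[22] I. Haitner, O. Reingold, S. Vadhan, and H. Wee. Inaccessible entropy. *STOC*, 2009.

[23] Y. Tsiounis and M. Yung. On the security of ElGamal based encryption. *PKC*, 1998.

[24] R. Cramer and V. Shoup. A practical public key cryptosystem provably secure against adaptive chosen ciphertext attack. *CRYPTO*, 1998.

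[25] J. Y. Halpern. Axiomatizing causal reasoning. *Journal of Artificial Intelligence Research*, 2000.

[26] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

[27] M.-H. Nguyen, S. J. Ong, and S. Vadhan. Statistical zero-knowledge arguments for NP from any one-way function. *FOCS*, 2006.

[28] S. J. Ong and S. Vadhan. Zero knowledge and soundness are symmetric. *EUROCRYPT*, 2007.

[29] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.

# A Classification of Adequate Graphs

In this section we prove Thm. 7. We ignore the exponentially small error of sampling from an integer range with fair coins.

## A.1 Sufficiency

**Lemma 11.** *Let $M$ be an SCM on $G$, and let $R$ be an $\varepsilon$-accurate influence model for $M$. From $R$ one can compute in polynomial time a $|\mathbf V|\varepsilon$-accurate SRM on any $H$ covering $G^\star$. If $G$ is layered, one can also compute a $|\mathbf V|\varepsilon$-accurate SCM on $G^\star$.*

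*Proof.* Every district of $G$ lies in a clique of $H$, so different cliques read disjoint noise in $M$. Every $G$-parent of a member of a clique $C$ lies in $C\cup\mathbf{PA}_C$. Hence $M$ generates the cliques in order, and the law of $C$ given the earlier cliques is a kernel $\kappa_C(\cdot\mid\mathbf{pa},\xi_C)$.

Let $\xi'$ set $\mathbf{PA}_C=\mathbf{pa}$ and apply $\xi_C$. The kernel is the $C$-marginal of $\mathbb P_M^{\xi'}$. Define $F_C(\mathbf{pa},\xi_C,N_C)$ to be the $C$-part of $R(\xi';N_C)$. Its law is within total variation $\varepsilon$ of the kernel. Coupling the cliques one at a time gives the first claim.

If $G$ is layered and $H=G^\star$, no member of $C$ reads another member in $M$. The kernel for $\xi_C$ is then obtained from the kernel for $\emptyset$ by overwriting the altered coordinates. So we may give each member of $C$ the corresponding coordinate of $F_C(\mathbf{pa},\emptyset,N_C)$ as its equation. This is an SCM on $G^\star$, and the same coupling applies. $\square$

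## A.2 Missing Edges

In all constructions below, unmentioned variables have one-point domains, and an exact influence model is computable from the context. A reduction can therefore answer the learner's requests itself. Consequently, a successful learner gives, for any constant $\varepsilon>0$, an efficient algorithm that maps the context to an $\varepsilon$-accurate model with probability at least $1-\varepsilon$.

In an SCM, an unaltered variable is a fixed function of its parents and its noise. The same holds in an SRM when no member of its clique is altered. In both models, variables not joined by $\leftrightarrow$ read disjoint noise.

For a public key $h\in\mathbb G$, let $\mathrm{Enc}(s)=(g^r,h^rg^s)$ with $r$ uniform. From an encryption of a bit $s$, anyone can generate an exactly fresh encryption of $s$ or of $1-s$. Fix a constant $K$, and let the context contain $h$ and encryptions of independent uniform bits $s_1,\dots,s_K$. ElGamal encryption is semantically secure under DDH [23], which gives:

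**(E)** No efficient algorithm can use the context to output distinct $c,c'\in[K]$ and the bit $s_c\oplus s_{c'}$ with probability non-negligibly above $1/2$.

**Parity paths.** Consider a path $V_0\leftrightarrow\cdots\leftrightarrow V_l$ with $l\ge0$, and an index $c\in[K]$ available to $V_0$. Put $\lambda_0=s_c$. For $1\le i\le l$, let $\lambda_i$ be a uniform noise bit shared by $V_{i-1}$ and $V_i$. Define
$$V_i:=\lambda_i\oplus\lambda_{i+1}\quad(i<l),\qquad V_l:=\mathrm{Enc}(\lambda_l).$$
Write $b=(V_0,\dots,V_{l-1})$, and let $\pi(b)$ be its parity. Given $c$, the vector $b$ is uniform and $V_l$ is a fresh ciphertext satisfying
$$\mathrm{Dec}(V_l)=s_c\oplus\pi(b).\tag{1}$$
Thus the path can be sampled from $c$ and the context. No variable on the path reads another, so alterations on the path are simulated by overwriting.

**Lemma 12.** *Suppose $G$ contains $Z\to V_0\leftrightarrow\cdots\leftrightarrow V_l$ on distinct vertices, with $l\ge0$. If $H$ lacks $Z\to V_l$, then SCMs on $H$ are not adequate. If it also lacks $Z\leftrightarrow V_l$, then SRMs on $H$ are not adequate.*

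*Proof.* Take $K=2^l+1$. Let $Z$ have domain $[K]$ and equation $Z:=1$, and use the parity path with $c=Z$. Each alteration determines $c$, so the context yields an exact influence model.

Run the learned model under all $K$ alterations $Rh(Z=c)$ with one common draw of noise. With probability at least $1-(K+1)\varepsilon$, every run satisfies Eq. (1). Since $K>2^l$, two runs $c\ne c'$ have the same $b$. The variable $V_l$ is a function of $b$ and the noise, so it also agrees in these runs. Hence $s_c=s_{c'}$. For small $\varepsilon$, this contradicts (E). $\square$

**Lemma 13.** *If two vertices in one district of $G$ are not joined by $\leftrightarrow$ in $H$, then neither SCMs nor SRMs on $H$ are adequate.*

*Proof.* Join them in $G$ by $V_0\leftrightarrow\cdots\leftrightarrow V_l$, with $l\ge1$. Since $H$ is acyclic, we can label the ends so that $H$ lacks $V_0\to V_l$. Use the parity path, but let $V_0$ draw $c$ uniformly as private noise and display it next to its bit. We still write $b$ for the $l$ displayed bits. The context yields an exact influence model. In this world $V_l$ is independent of $c$.

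Fix an $\varepsilon$-accurate model. Let $N$ and $N'$ be the disjoint noise sets read by $V_l$ and $V_0$. With no alteration, its outputs satisfy
$$V_l=f(b,N),\qquad c=f'(b,V_l,N')$$
for fixed functions $f,f'$. Put $L=2^l$ and $\eta=K^{-1/2}$. Call a pair $(e,c)$ *heavy* if $\Pr_{N'}[f'(b,e,N')=c]\ge\eta$ for some $b$. Each $e$ belongs to at most $L/\eta$ heavy pairs. So $(V_l,c)$ is heavy with probability at most $L/(\eta K)=L\eta$ in the world, and at most $L\eta+\varepsilon$ in the model.

Run the model $L+1$ times, sharing $N$ and redrawing all other noise. Consider runs $i\ne j$, and condition on $N$ and run $j$. Suppose $c^i=c^j$ and the pair in run $i$ is not heavy. Then for some $b$, the pair $(f(b,N),c^j)$ is not heavy and
$$f'\big(b,f(b,N),N'_i\big)=c^j,$$
where $N'_i$ is the fresh copy of $N'$ in run $i$. This has probability at most $L\eta$.

By a union bound, all runs satisfy Eq. (1) and have distinct indices, except with probability at most
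$$(L+1)(2\varepsilon+L\eta)+(L+1)^2L\eta .$$
Choose the constants $K$ and $\varepsilon$ so that this quantity plus $\varepsilon$ is below $1/4$. Two of the runs share $b$, and hence share $V_l$. Their distinct indices satisfy $s_c=s_{c'}$, contradicting (E). $\square$

## A.3 Diagrams That Are Not Layered

**Lemma 14.** *Suppose $G$ has distinct districts $D_1,\dots,D_m$, with $m\ge2$, and a directional edge from $D_{i-1}$ to $D_i$ for every $i$ modulo $m$. Then the class of all acyclic SCMs is not adequate.*

*Proof.* Write these edges as $t_{i-1}\to u_i$, with $u_i,t_i\in D_i$. Take $K=2$. In each $D_i$, place a parity path from $u_i$ to $t_i$, with independent noise. Append to $t_i$ an index in $\{1,2\}$, equal to $1$ unless $t_i$ is altered. The path in $D_i$ reads its $c$ from $t_{i-1}$. An alteration determines all the indices, so the context yields an exact influence model.

In any acyclic SCM, some $t_{i-1}$ is not an ancestor of $t_i$. Find such an $i$ in the learned diagram. Run the model twice with common noise, altering $t_{i-1}$ to values with indices $1$ and $2$. The value of $t_i$ is the same in both runs. With probability at least $1-3\varepsilon$, both runs satisfy Eq. (1) on the path in $D_i$. Their bit vectors $b,b'$ then give $s_1\oplus s_2=\pi(b)\oplus\pi(b')$, contradicting (E). $\square$

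It remains to treat a directional edge inside a district. For a vector $y$ over $\mathbb Z_q$, write $[y]$ for its coordinatewise exponential to base $g$. Draw $a=(1,a_2,\dots,a_6)$ with uniform $a_j$, and a uniform two-element set $T\subset\{1,2,3,4\}$. For $i\notin T$, let $z_i=r_ia$ with $r_i$ uniform. For $i\in T$, let $z_i$ be uniform in $\mathbb Z_q^6$. Define
$$\Lambda=\{[z_i+ra]: i\in T,\ r\in\mathbb Z_q\}.$$

**Lemma 15.** *Under DDH, an efficient algorithm given $[a],[z_1],\dots,[z_4]$ outputs an element of $\Lambda$ with probability at most $2/3+o(1)$.*

*Proof.* Use a prime for the first five coordinates of a vector. The instance can equivalently be generated as follows. Draw $T,a',z_1',\dots,z_4'$ as above, and draw $k\in\mathbb Z_q^5$ uniformly. Let $m_i$ be uniform for $i\in T$ and zero otherwise. Set
$$a_6=k\cdot a',\qquad z_{i,6}=k\cdot z_i'+m_i .$$
An output $[y]\in\Lambda$ implies the event
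$$\mathcal E:\quad y_6-k\cdot y'\in\{m_i:i\in T\}.$$

Given $T,k,m$, one can complete the instance and test $\mathcal E$ by group operations on $[a']$, $[z_i']$, and $[y]$. We may therefore replace the two vectors $z_i'=r_ia'$ by uniform vectors, changing $\Pr[\mathcal E]$ negligibly. This takes eight applications of DDH, one for each triple $(g^{a_j},g^{r_i},g^{a_jr_i})$ with $2\le j\le5$ and $i\notin T$.

Now $a',z_1',\dots,z_4'$ are independent of $(T,m)$. They form a basis except with probability at most $4/q$, and we condition on this. Because $k$ is uniform, the five last coordinates are uniform whatever $(T,m)$ is. So the algorithm's input and output are jointly independent of $(T,m)$.

Write $y'=\alpha_0a'+\sum_{i=1}^4\alpha_iz_i'$. Then
$$y_6-k\cdot y'=\Big(y_6-\alpha_0a_6-\sum_{i=1}^4\alpha_iz_{i,6}\Big)+\sum_{i\in T}\alpha_im_i .$$
The coefficients and the bracket are determined by the input and output. For $T=\{i,j\}$, the right side equals $m_i$ with probability $1/q$ unless $(\alpha_i,\alpha_j)=(1,0)$, and likewise for $m_j$. Up to probability $2/q$, then, $\mathcal E$ requires $T$ to contain exactly one index with a nonzero coefficient. If $p$ of $\alpha_1,\dots,\alpha_4$ are nonzero, this has probability $p(4-p)/6\le2/3$. $\square$

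**Lemma 16.** *If a directional edge of $G$ lies inside a district, then the class of all SCMs is not adequate, even with feedback.*

*Proof.* Let the edge be $V_0\to V_l$, and take a path $V_0\leftrightarrow\cdots\leftrightarrow V_l$. The context is the instance of Lem. 15.

The noise on the first edge consists of a uniform bit $\beta$, a uniform $r\in\mathbb Z_q$, and a uniform $i\in T$. Put $E_1=[ra]$ if $\beta=0$, and $E_1=[z_i+ra]$ if $\beta=1$. For $j\ge2$, the $j$-th edge carries a uniform $E_j\in\mathbb G^6$. Define
$$V_0:=\beta,\qquad V_j:=E_jE_{j+1}^{-1}\ \ (0<j<l),\qquad V_l:=\begin{cases}E_l&\text{if }V_0=0,\\ [0]&\text{if }V_0=1.\end{cases}$$
When $V_0=0$, the product $\sigma=V_1\cdots V_l$ equals $E_1$.

We first give the influence model. The variables $V_1,\dots,V_{l-1}$ are uniform and independent of $(\beta,E_1)$, and $E_1$ is needed only when $V_0=0$. If $V_0$ is unaltered and equals $0$, sample $E_1=[ra]$. If $V_0$ is altered to $0$, sample $E_1=[z_i+ra]$ with $i$ uniform in $\{1,2,3,4\}$. The latter is the correct mixture, because $z_i\in\mathbb Z_qa$ for the two indices outside $T$. Other alterations are handled by overwriting. None of this uses $T$.

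Except with negligible probability, $\Lambda$ contains no element $[ra]$. Assume this, and fix an $\varepsilon$-accurate SCM with $\varepsilon=1/50$. For noise $u$, let $v(u)$ be its unaltered value of $V_0$, and let $\sigma_0(u)$ be its value of $\sigma$ under $Rh(V_0=0)$. Accuracy gives
$$\Pr[\sigma_0\in\Lambda]\ge\tfrac12-\varepsilon,\qquad \big|\Pr[v=1]-\tfrac12\big|\le\varepsilon .$$

If $v(u)=0$, the unaltered solution also solves the altered equations, so the two solutions coincide. The unaltered world never has both $V_0=0$ and $\sigma\in\Lambda$. Hence $\Pr[v=0,\ \sigma_0\in\Lambda]\le\varepsilon$, and
$$\Pr[\sigma_0\in\Lambda\mid v=1]\ge\frac{1/2-2\varepsilon}{1/2+\varepsilon}>0.88 .$$
Draw $u$ until $v(u)=1$, making at most $n$ attempts, and output $\sigma_0(u)$. Including the learner's failure probability, this finds an element of $\Lambda$ with probability at least $0.86-o(1)$. This contradicts Lem. 15. $\square$

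## A.4 Proof of Theorem 7

Lem. 11 gives all three "if" statements, since an SCM on $G^\star$ is an SCM on every diagram containing it. We prove the converses.

*Part 3.* Suppose $G$ is not layered. If a directional edge lies inside a district, apply Lem. 16. Otherwise some block contains several districts. They are strongly connected by directional edges, so they contain a cycle, and Lem. 14 applies.

*Part 2.* Suppose SCMs on $H$ are adequate. By Part 3, $G$ is layered, so its blocks are its districts. Lem. 13 puts every bi-directional edge of $G^\star$ in $H$. Lem. 12 does the same for every directional edge.

*Part 1.* Suppose SRMs on $H$ are adequate. By Lem. 13, each district of $G$ lies in a clique of $H$. By Lem. 12 with $l=0$, each directional edge of $G$ either lies inside a clique or is an edge of $H$. A walk as in Def. 6 therefore never moves to an earlier clique, so every block lies in one clique.

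Finally, let $u\to v$ be an edge of $G^\star$. Then $G$ has $u\to v'$ for some $v'$ in the block of $v$. So $u$ either belongs to the clique containing $v$ and $v'$ or is a parent of that clique. Thus $H$ covers $G^\star$. $\square$

# B Proof of Theorem 9

**Finding three vertices.** We claim that $G$ contains one of two configurations:

- (i) $Z\to Y_1\leftrightarrow Y_2$, where neither $Z$ nor $Y_1$ is a parent of $Y_2$.
- (ii) $Z\leftrightarrow Y_1\leftrightarrow Y_2$, with no other edge among the three.

Suppose (i) is absent. Since each pair carries at most one edge, bi-directional neighbors then have equal parent sets. So all members of a district have the same parents. Acyclicity now rules out both a directional edge inside a district and a cycle of districts. As $G$ is not a rehearsal graph, some district is not a clique. A shortest path between two nonadjacent members of it contains (ii).

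**The family.** Draw $w\in\mathbb Z_q$ uniformly, and put $h=g^w$ in the context. The domain of $Z$ is $\mathbb Z_q$. In case (i), set $Z:=0$ and let $c$ denote the actual value of $Z$. In case (ii), let $c$ be uniform noise shared by $Z$ and $Y_1$, and set $Z:=c$. In both cases, set $Y_1:=r+wc$ and $Y_2:=g^r$, with shared uniform noise $r$.

An exact influence model determines or draws $c$, draws $Y_1$ uniformly, and sets $Y_2=g^{Y_1}h^{-c}$. It then overwrites the altered variables. Call an assignment *valid* if $g^{Y_1}=Y_2h^Z$.

**The learned model misses an almost sure event.** Consider the following experiment on $\hat M$. In case (i), alter $Z$ to a uniform value. In case (ii), alter nothing. In both cases $Y_2$ is a function of its own noise set $N$, and $Z$ is independent of $N$.

Let $B$ be the set of values that $Z$ takes with probability at least $n^{-3}$. Then $|B|\le n^3$, and in case (i) $B$ is empty for large $n$. Let $\mathcal S_1$ consist of the valid assignments with $Z\notin B$, and let $p$ be its probability in the experiment.

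Run the experiment twice, sharing only $N$. By Jensen's inequality, both outcomes lie in $\mathcal S_1$ with probability at least $p^2$. The two values of $Z$ are independent, so they are equal and outside $B$ with probability at most $n^{-3}$. Two valid outcomes with equal $Y_2$ and different $Z$ give
$$w=(Y_1-Y_1')/(Z-Z').$$
We thus compute $w$ with probability at least $p^2-n^{-3}$. Since discrete logarithms are hard, $p<1/(2n)$ except with negligible probability over the world and the learner.

**The decision task.** In case (i), averaging gives $\xi_1=Rh(Z=c_1)$ with $\mathbb P_{\hat M}^{\xi_1}(\mathcal S_1)<1/(2n)$. In case (ii), the empty alteration $\xi_1$ has this property. Choose $c_2$ with $\mathbb P_{\hat M}^{\xi_1}(Z=c_2)\le1/q$, and let $\xi_2=Rh(Z=c_2)$. View $Y_1$ as an integer in $[0,q)$, and choose $j$ with $\mathbb P_{\hat M}^{\xi_2}(Y_1\equiv j\bmod n)\ge1/n$. Put
$$\mathcal S=\big(\mathcal S_1\cap\{Z\ne c_2\}\big)\ \cup\ \{Z=c_2,\ Y_1\equiv j \bmod n\}.$$

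For large $n$,
$$\mathbb P_{\hat M}^{\xi_1}(\mathcal S)<\frac1{2n}+\frac1q<\frac1n\le\mathbb P_{\hat M}^{\xi_2}(\mathcal S).$$
In the world, $\xi_1$ always gives a valid assignment, and $Z\in B\cup\{c_2\}$ has probability at most $(n^3+1)/q$. Under $\xi_2$, the variable $Y_1$ is uniform, so $\mathcal S$ has probability at most $1/n+1/q\le2/n$. $\square$

# C Proof of Theorem 10

## C.1 A Gap from One-Way Functions

We use two known consequences of one-way functions secure against polynomial-size circuits.

- There is a pseudorandom generator $\Gamma:\{0,1\}^n\to\{0,1\}^{2n}$ [26].
- Every NP language has a public-coin statistical zero-knowledge argument [27, 28].

In such an argument, the honest verifier sends uniform bits and decides efficiently from the transcript. The honest prover is efficient given a witness and is accepted with probability $1-o(1)$. On a false statement, every efficient prover is accepted with negligible probability. For every $k$ there is an efficient simulator that, given a true statement and a polynomial-size verifier circuit, samples that verifier's transcript with the honest prover to within total variation $n^{-k}$.

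**The family.** Draw $w$ uniformly and let the context contain $x=\Gamma(w)$. Take an argument for membership in the range of $\Gamma$. Pad its messages to fixed lengths, so that the transcript has $m=\mathrm{poly}(n)$ bits in order of transmission.

The world has a variable $W_j$ for each position, and an additional *relay* $B_j$ for each prover position. Its shared noise is the prover's random tape. The equations are as follows.

- At a prover position, $W_j$ is the bit the honest prover would send, given $w$, its tape, and the earlier verifier variables.
- Each relay is $B_j:=W_j$.
- At a verifier position, $W_i$ is the parity of all relays $B_j$ with $j<i$.

This SCM is acyclic. An alteration $\xi$ defines an efficient deterministic verifier, which applies $\xi$ and the last two equations to the bits it receives. The world's outcome is an efficient function of that verifier's transcript. So the simulator gives an $n^{-k}$-accurate influence model for every $k$.

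**Accuracy excludes dependence on the future.** Let $\varepsilon=1/(100m^2)$, and fix an $\varepsilon$-accurate SCM with feedback. For a string $c$ of verifier bits, let $\xi_c$ set the verifier variables to $c$ and all relays to $0$. Write $w_j(c,u)$ for the model's value of a prover variable $W_j$ under $\xi_c$ and noise $u$.

**Lemma 17.** *If $c$ and $c'$ differ only at a verifier position $i>j$, then $\Pr_u[w_j(c,u)\ne w_j(c',u)]\le8\varepsilon$.*

*Proof.* Throughout, hold the relays other than $B_j$ at $0$, and the verifier variables other than $W_i$ at their values in $c$. In the world, $B_j=W_j$ under each of the four settings of $(W_j,W_i)$. Likewise, $W_i=B_j$ under each of the four settings of $(W_j,B_j)$. With probability at least $1-8\varepsilon$, all eight identities hold in the model at $u$. Fix such a $u$.

Let $\psi(b,\gamma)$ be the value of $W_j$ when $(B_j,W_i)$ is set to $(b,\gamma)$. Let $v(\omega,b,\gamma)$ be the solution when $W_j$ is also set to $\omega$. By uniqueness, any solution with some of these three variables unaltered is one of the assignments $v(\omega,b,\gamma)$. Again by uniqueness, $v(\omega,b,\gamma)$ satisfies

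- the equation of $W_j$ if and only if $\omega=\psi(b,\gamma)$;
- the equation of $B_j$ if and only if $b=\omega$;
- the equation of $W_i$ if and only if $\gamma=b$.

Set $W_i=\gamma$ and leave the other two unaltered. There is exactly one solution, so $\omega\mapsto\psi(\omega,\gamma)$ has exactly one fixed point. A self-map of $\{0,1\}$ with exactly one fixed point is constant. Hence $\psi$ depends only on $\gamma$.

Now leave all three unaltered. Then $\omega\mapsto\psi(\omega,\omega)$ has exactly one fixed point, so $\psi$ is constant. The two values in the statement are $\psi(0,0)$ and $\psi(0,1)$, and they agree. $\square$

**From a model to a prover.** Draw $u$ once. At each prover position $j$, send $w_j(c^{<j},u)$, where $c^{<j}$ consists of the verifier bits received so far, padded with zeros.

Fix the full verifier string $c$. Changing $c^{<j}$ into $c$ takes at most $m$ flips, all after position $j$. By Lem. 17, every bit sent equals $w_j(c,u)$, except with probability $8m^2\varepsilon$. For uniform $c$, the world under $\xi_c$ produces an honest transcript. So this prover is accepted with probability at least $1-\varepsilon-8m^2\varepsilon-o(1)$.

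Suppose the family is learnable by SCMs with feedback. Given any $x\in\{0,1\}^{2n}$, run the learner at accuracy $\varepsilon$. Answer its requests with the simulator, taking $k$ large enough that the total simulation error is $o(1)$. Use the resulting circuit as a prover in the way just described, and run the honest verifier.

If $x=\Gamma(w)$ for uniform $w$, the verifier accepts with probability at least $0.9-o(1)$. If $x$ is uniform, it lies outside the range of $\Gamma$ except with probability $2^{-n}$. The entire proving procedure is efficient, so acceptance is then negligible. This contradicts the pseudorandomness of $\Gamma$ and proves Part 1. $\square$

## C.2 No Gap without One-Way Functions

We use the theorem of Impagliazzo and Luby [29]. If infinitely-often one-way functions do not exist, then for every polynomial-time $f$ and inverse polynomial $\delta$ there is an efficient randomized algorithm $I$ with the following property. For uniform $r$ of any sufficiently large length, $(I(f(r)),f(r))$ is within total variation $\delta$ of $(r,f(r))$.

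Take a family that is learnable by influence models, and a learner with accuracy and failure probability $\delta$. Let $r$ contain all coins of the family, the learner, and the requested samples. Let $M(r)$ be the generated world, and let $f(r)=(1^n,x,R)$, where $R$ is the learner's output.

The new learner first obtains $R$ and then outputs $M'=M(I(1^n,x,R))$. The triple $(M',x,R)$ is within total variation $\delta$ of $(M,x,R)$. So with probability at least $1-3\delta$, the model $R$ is $\delta$-accurate for both $M$ and $M'$. In that event $M'$ is $2\delta$-accurate for $M$.

Finally, $M'$ is a world of the family. It is therefore an acyclic SCM, and it is on $G$ whenever the family is. This proves Part 2. $\square$
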